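# The Algebra of the Span: When the Leading Modes of a Weakly Coupled System Reveal Its Masked Components

Claude

*Autonomous unpublished manuscript*

## Abstract

The best rank-$m$ model of a system with independent components can omit some of them entirely. Kozdoba and Mannor call this linear masking, and propose scoring coordinates by the $\sigma$-algebra they generate. We ask what score the rank-$m$ model itself receives once the components interact, with strength $\kappa$, along the edges of a graph.

For Langevin dynamics with generic pair interactions the answer is a staircase. Compute the score with critics of Lipschitz constant $\Lambda$, where $\kappa^{-\ell}\ll\Lambda\ll\kappa^{-\ell-1}$. As $\kappa\to0$, it tends to the full score of the components within graph distance $\ell$ of the retained ones. This law holds at all distances up to $\ell$ if and only if a marriage condition holds between the masked degrees of freedom and the spare modes of their nearest retained components.

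With an unrestricted critic, nothing is masked. At any fixed $\kappa\ne0$, almost surely any $d+1$ nonconstant modes of a $d$-dimensional system generate the whole $\sigma$-algebra, and no $d$ smooth coordinates do.

## 1 Introduction

A rank-based model of a Markov process, such as the VAMP optimum (Wu and Noé, 2020), keeps the $m$ leading singular functions of the transfer operator. If the process has independent components, these are products of modes of the components. Products of slow modes can fill all $m$ places, and the model then contains no function of a faster component. Kozdoba and Mannor (2026) name this *linear masking*. Their remedy is the *algebra objective* $1+\chi^2(\phi(X);\phi(X'))$, which gives a feature map $\phi$ credit for every function of its coordinates.

**The algebra of the span.** Their exact calculation assumes independence, whereas the motivating systems interact weakly. Under interaction the slow modes depend slightly on the fast variables, and a $\sigma$-algebra registers a dependence however small it is. So we apply the new criterion to the old coordinates. Which components lie in the algebra of the leading modes, and how steep must a function of those modes be to extract them?

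**Distance and capacity.** Perturbation theory shows that a component at graph distance $\ell$ from the retained ones affects the modes by $O(\kappa^\ell)$. The difficulty is the converse. The effect has to survive every intermediate component, and it has to be told apart from a small displacement of any of them. Theorem 4.2 gives the exact condition for this. A retained component with $K$ modes and dimension $d_a$ has $K-d_a$ spare directions, and the masked components nearest to it must share them. Product modes add no capacity at this order.

**Unlimited precision.** When capacity runs out, the information is still present. Theorem 4.4 shows that the VAMP optimum of any rank above $d$ is almost surely a global maximizer of the algebra objective. At $\kappa=0$ the rank needed for this can be exponential in the number of components. For a generic interacting system, masking is therefore a matter of conditioning.

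## 2 Related Work

Kozdoba and Mannor (2026) prove that some map with $2d+1$ coordinates attains the full score on the systems considered here. Barański, Gutman and Śpiewak (2020) show that $d+1$ coordinates give almost-everywhere injectivity after a random linear perturbation of the map. We borrow their use of Fubini's theorem, and their circle example is the prototype of Lemma A.2. Both results are free to choose the map. Here the dynamics dictates it.

Bates (2014) and Portegies (2016) bound the number of eigenfunctions that embed a manifold in terms of its geometry. Bates's stretched torus, a product system, shows that the dimension alone gives no bound. Dsilva et al. (2018) and Chen and Meilă (2019) detect and discard modes that are functions of earlier ones. In our setting, those nearly redundant modes carry the masked components.

The transversality method for eigenfunctions goes back to Uhlenbeck (1976). Agrachev et al. (2026) transfer generic properties of smooth functions to individual Laplace eigenfunctions. Fürst, Hekkelman and Leimbach (2026) prove that monomials in the eigenfunctions are generically linearly independent. They argue that a persistent relation forces an operator to have finite rank, so that its symbol vanishes, and Lemma B.1(b) is an argument of that type. These works allow perturbations localized near any point of the state space. A pair interaction sees only two components, so it cannot be localized in this way.

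The locality bound in Lemma C.1(i) is standard perturbation theory; see Ramírez (2009) for such series for interacting diffusions. The link between matchings and generic rank is classical (Edmonds, 1967), and underlies structural controllability (Lin, 1974).

## 3 Preliminaries

**The coupled system.** The components are the vertices of a finite connected graph with at least two vertices. Component $b$ lives on a closed connected Riemannian manifold $M_b$ of dimension $d_b\ge1$, with a smooth potential $V_b$. For a set $S$ of components, write $M_S$ for the product, $x_S$ for its points and $d(S)$ for its dimension. The whole product is $M$, of dimension $d$.

Let $W=\sum_{bc}W_{bc}(x_b,x_c)$ be a sum of smooth functions over the edges, and put
$$V_\kappa=\sum_bV_b+\kappa W,\qquad L_\kappa=\Delta-\nabla V_\kappa\cdot\nabla .$$
The pair $(X,X')$ is the stationary diffusion, with law $\mu_\kappa\propto e^{-V_\kappa}$, observed at lag $\tau>0$. Its transfer operator $T=e^{\tau L_\kappa}$ has a smooth kernel $r_\kappa$ with respect to $\mu_\kappa$. The singular functions, or *modes*, are the eigenfunctions of $-L_\kappa$, with eigenvalues $0=\lambda_0<\lambda_1(\kappa)\le\cdots$.

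On its own, component $b$ has eigenpairs $(\lambda_{b,j},e_{b,j})_{j\ge0}$ with $e_{b,0}=1$. Its squared Hilbert–Schmidt norm is
$$s_b=\sum_{j\ge0}e^{-2\tau\lambda_{b,j}}>1 .$$

**Generic interactions.** On each edge,
$$W_{bc}=W^\circ_{bc}+\sum_jt_{bc,j}\,q_{bc,j}.$$
Here $W_{bc}^\circ$ is any fixed smooth function, and the $q_{bc,j}$ span a dense subspace of $C^\infty(M_b\times M_c)$. The coefficients are independent and have densities, and the series converges in $C^\infty$ almost surely. The random part may be arbitrarily small. "Almost surely" always refers to $W$.

**The score.** Let $\phi_\kappa:M\to\mathbb R^m$ list orthonormal modes $1,\dots,m$. For a critic $g:\mathbb R^{2m}\to\mathbb R$, put $\hat g(x,x')=g(\phi_\kappa(x),\phi_\kappa(x'))$ and
$$J_\kappa(g)=\int(2\hat g\,r_\kappa-\hat g^2)\,d(\mu_\kappa\otimes\mu_\kappa),\qquad 
\mathcal S_\kappa(\Lambda)=\sup_{\operatorname{Lip}(g)\le\Lambda}J_\kappa(g).$$
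The supremum over all critics is the algebra objective
$$\|T_{\phi_\kappa}\|_{\rm HS}^2=1+\chi^2(\phi_\kappa(X);\phi_\kappa(X')),$$
and $\mathcal S_\kappa(\Lambda)$ increases to it as $\Lambda\to\infty$.

## 4 Framework and Results

### 4.1 Critics of Bounded Slope

**Retained and masked components.** Fix $m\ge1$, and let $K_b$ count the indices $j\ge1$ with $\lambda_{b,j}\le\lambda_m(0)$. The *retained* components form the set $A=\{a:K_a\ge1\}$. The others are *masked*: $\phi_0$ does not depend on them. In this subsection we assume:

- **(A1)** $\lambda_m(0)<\lambda_{m+1}(0)$.
- **(A2)** For each $a\in A$, the map $e_a=(e_{a,1},\dots,e_{a,K_a})$ embeds $M_a$.

Thus the uncoupled rank-$m$ model is unique and resolves the components it keeps. Eigenvalues below the cutoff may be multiple.

**Distance.** Let $\rho(b)$ be the graph distance from $b$ to $A$, and put $N_k=\{\rho=k\}$ and $B_k=\{\rho\le k\}$. Let $R(b)\subseteq A$ be the set of retained components nearest to $b$, and let $R(C)=\bigcup_{c\in C}R(c)$.

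**Definition 4.1 (Marriage condition).** Condition $(\mathrm{Hall}_\ell)$ holds if
$$d(C)<\sum_{a\in R(C)}(K_a-d_a)\qquad\text{for every nonempty }C\subseteq B_\ell\setminus A .$$

The condition is vacuous for $\ell=0$. With one retained component it reads $m>d(B_\ell)$.

**Theorem 4.2 (The staircase).** *Almost surely the following holds for every $\ell\ge0$. Let $\kappa\downarrow0$, and let $\Lambda=\Lambda(\kappa)$ satisfy $\Lambda\kappa^\ell\to\infty$ and $\Lambda\kappa^{\ell+1}\to0$.*

1. *In all cases, $\limsup\mathcal S_\kappa(\Lambda)\le\prod_{b\in B_\ell}s_b$.*
2. *If $(\mathrm{Hall}_\ell)$ holds, then*
$$\lim\mathcal S_\kappa(\Lambda)=\prod_{b\in B_\ell}s_b .$$
3. *If $\ell$ is the first index at which $(\mathrm{Hall}_\ell)$ fails, the inequality in (1) is strict.*

So the limit formula holds at every step $0,\dots,\ell$ exactly when $(\mathrm{Hall}_\ell)$ holds. Each masked component then enters with its entire spectrum.

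The same proof covers prediction. Assume $(\mathrm{Hall}_\ell)$, and predict a smooth nonconstant $f(X'_c)$ by the best $\Lambda$-Lipschitz function of $\phi_\kappa(X)$. The resulting $R^2$ tends to that of the full state if $\rho(c)\le\ell$, and to zero otherwise.

**The shape of the feature space.** The staircase comes from a metric statement: the modes contain a copy of component $b$, shrunk by the factor $\kappa^{\rho(b)}$. For $x,y\in M_{B_\ell}$, put
$$\delta_\kappa(x,y)=\max_{b\in B_\ell}\kappa^{\rho(b)}\operatorname{dist}(x_b,y_b).$$

**Theorem 4.3 (Graded geometry).** *There are smooth maps $\tilde\phi_\kappa:M_{B_\ell}\to\mathbb R^m$ with*
$$\sup_x|\phi_\kappa(x)-\tilde\phi_\kappa(x_{B_\ell})|=O(\kappa^{\ell+1}).$$
*If $(\mathrm{Hall}_\ell)$ holds, then almost surely, for almost every $x\in M_{B_\ell}$, there is $\varepsilon>0$ such that*
$$\varepsilon\,\delta_\kappa(x,y)\le|\tilde\phi_\kappa(x)-\tilde\phi_\kappa(y)|\le\varepsilon^{-1}\delta_\kappa(x,y)$$
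*for all $y\in M_{B_\ell}$ and all $0<\kappa<\varepsilon$.*

The proofs are in Appendices D and E. The main step tests one edge with rapidly oscillating interactions. It shows that a component passes on to its outer neighbors every direction in feature space that it has itself received.

### 4.2 The Unrestricted Critic

The next result needs neither (A1), (A2) nor small coupling.

**Theorem 4.4 (Any $d+1$ modes suffice).** *Fix $\kappa\ne0$. Almost surely the following holds simultaneously for every $m>d$ and every $\phi:M\to\mathbb R^m$ whose coordinates are linearly independent finite linear combinations of nonconstant modes. For almost every $x$ we have $\phi^{-1}(\phi(x))=\{x\}$, and hence*
$$\|T_\phi\|_{\rm HS}=\|T\|_{\rm HS}.$$
*For $m\le d$, no smooth map $M\to\mathbb R^m$ attains this value.*

In particular the conclusion holds for every VAMP optimum of rank above $d$, however ties at the cutoff are broken. The proof is in Appendix F.

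## 5 A Composite Example

Consider a compact, reversible analogue of the benchmark of Kozdoba and Mannor. Two slow circles retain nine nonconstant modes each, together with all their products, so $m=99$. Assume (A1) and (A2). Each slow circle has eight spare directions. Join the two by an edge, and attach fast masked circles as follows.

| Fast circles | Marriage condition | Behavior of the score |
|---|---|---|
| Six, all adjacent to the first slow circle | Holds | All six enter at $\Lambda\approx\kappa^{-1}$ |
| Six, in a chain from the first slow circle | Holds | They enter one by one, the last at $\Lambda\approx\kappa^{-6}$ |
| Eight, four adjacent to each slow circle | Holds | All eight enter at $\Lambda\approx\kappa^{-1}$ |
| Eight, all adjacent to the first slow circle | Fails | A deficit remains for $\Lambda\ll\kappa^{-2}$ |

In the last row the model has 99 coordinates for a ten-dimensional system and still lacks first-order capacity. By Theorem 4.4, an unrestricted critic obtains the full score from any eleven of them.

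## 6 Conclusion, Limitations, and Future Work

For generic pair interactions, the leading modes maximize the algebra objective as soon as any smooth map can. Extracting a masked component from them requires a slope exponential in its graph distance, and the marriage condition decides whether that slope is enough. The practical advantage of optimizing the algebra objective must therefore come, for these systems, from the limited precision of critics, readouts and estimated features.

The theorems concern population quantities for reversible diffusions on compact manifolds. The experiments of Kozdoba and Mannor use a specific directed coupling on a noncompact space, and are not covered. The constants in Theorem 4.3 are not explicit. We also do not determine the steps of the staircase after the first failure of the marriage condition, where longer paths and product modes may contribute.

# Supplementary Material

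## Contents

- **A. Standard tools.** Four facts, a transversality lemma and a degree argument.
- **B. The response to one edge.** The analytic lemma behind all three theorems.
- **C. Expansion of the leading modes.** Where each component first appears.
- **D–F.** Proofs of Theorems 4.3, 4.2 and 4.4.

## A Standard Tools

**(F1) Perturbation.** A gap $\lambda_N<\lambda_{N+1}$ persists under small changes of the potential. The spectral projection onto modes $1,\dots,N$, applied to a fixed smooth function, then varies smoothly in $C^\infty(M)$ (Kato, 1966, with elliptic regularity). Also $r_\kappa\to r_0$ uniformly as $\kappa\to0$.

**(F2) Unique continuation.** An eigenfunction vanishing to infinite order at a point is zero (Aronszajn, 1957). Polynomials in the generator isolate eigenspaces. Hence a finite combination of eigenfunctions that is constant to infinite order at a point is constant.

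**(F3) Separation.** Eigenfunctions span a dense subspace of the continuous functions, so they separate points. Thus $x\mapsto r_\kappa(x,\cdot)$ is injective, and likewise for any uncoupled subsystem.

**(F4) Densities.** A continuous linear surjection onto $\mathbb R^n$ sends $W$ to a vector with a density. To see this, choose $n$ of the $q_{bc,j}$ with independent images and condition on the other coefficients.

The exceptional sets below are projections of Borel sets. They are therefore universally measurable, and Fubini's theorem applies to them.

**Lemma A.1 (Transversality).** *Let $f_j(W,z)$ be countably many smooth real functions, with $W$ in an open set and $z$ in a $p$-dimensional manifold. Almost surely, at every $z$ where all the $f_j$ vanish, their differentials in $W$ span a space of dimension at most $p$.*

*Proof.* Otherwise, by density, some $p+1$ of the functions have an invertible Jacobian with respect to some $p+1$ coefficients $t$. There are countably many such choices. Fix one and condition on the other coefficients. The common zeros $(t,z)$ of these functions with invertible Jacobian form a $p$-dimensional manifold. Its projection to $t\in\mathbb R^{p+1}$ is null. ∎

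**Lemma A.2 (Twins).** *Let $Y$ be a closed manifold of positive dimension, $O$ a manifold, and $\Gamma:O\times Y\to\mathbb R^p$ smooth with $p\le\dim Y$. There is a diffeomorphism $(z,y)\mapsto(z,h(z,y))$ between nonempty open sets such that $h(z,y)\ne y$ and $\Gamma(z,h(z,y))=\Gamma(z,y)$.*

*Proof.* Let $\Psi(z,y)=(z,\Gamma(z,y))$. If $d\Psi$ is nowhere injective, apply the constant rank theorem near a point of maximal rank, and translate slightly along the fibers.

Otherwise $p=\dim Y$, and some $\Gamma(z,\cdot)$ has an image with interior. By Sard's theorem this image contains a regular value. The map is not onto $\mathbb R^p$, so its degree mod 2 is zero, and that value has at least two preimages. Compose $\Psi$ near one with its local inverse near the other. ∎

## B The Response to One Edge

Fix a generator $L=L_\kappa$, an edge $bc$, a smooth $u:M\to\mathbb R^N$ and an $N\times N$ matrix $H$. Let $I-\Pi$ be either a finite-rank spectral projection of $L$ or, when $\kappa=0$, the average over $x_c$. Assume that no eigenvalue of $H$ is an eigenvalue of $-L$ on the range of $\Pi$. Then $(L+H)^{-1}\Pi$ is bounded on every Sobolev space. Define the *response*
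$$\mathcal Rq=(L+H)^{-1}\Pi(\nabla q\cdot\nabla u),\qquad q\in C^\infty(M_b\times M_c),$$
and extend it complex linearly.

A *probe* at $x$ is a pair of smooth functions $\varphi_b,\varphi_c$, defined near $x_b,x_c$ and vanishing there, with $|\nabla\varphi_b|=|\nabla\varphi_c|\equiv1$. Signed distances to hypersurfaces give probes with any prescribed unit gradients at $x$. Put
$$\zeta=\varphi_b+i\varphi_c,\qquad Z=\nabla\zeta\cdot\nabla .$$

For complex vector fields $Z_1,\dots,Z_k$ near $x$, write
$$[f]=(e^{z_1Z_1}\cdots e^{z_kZ_k}f)(x)\in\mathbb C[[z_1,\dots,z_k]].$$
By the Leibniz rule, $f\mapsto[f]$ is a ring homomorphism.

**Lemma B.1 (Response).** *Fix a probe at $x$.*

*(a) Let $\mathcal Dw=\sum_{|\beta|\le p}\alpha_\beta\cdot\partial^\beta w(x)$. Let $\mathcal D'$ be a finite sum of differential functionals at points $y$ with $(y_b,y_c)\neq(x_b,x_c)$. If $(\mathcal D+\mathcal D')\mathcal R=0$, then*
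$$Z^n(\alpha\cdot u)(x)=0\quad\text{for all }n\ge1,\qquad\text{where }\alpha=\sum_{|\beta|=p}\alpha_\beta\,(d\zeta(x))^\beta .$$

*(b) Suppose that $Z_j\varphi_b(x)\neq0$ or $Z_j\varphi_c(x)\ne0$ for some $j$. If $\alpha\in\mathbb R^N$ and $q\mapsto[\alpha\cdot\mathcal Rq]$ has finite rank, then $[Z^n(\alpha\cdot u)]=0$ for all $n\ge1$.*

*Proof.* For $\xi\in\mathbb R^2$, put
$$\Phi_\xi=\xi_1\varphi_b+\xi_2\varphi_c,\qquad Z_\xi=\nabla\Phi_\xi\cdot\nabla,\qquad D_\xi=2Z_\xi+(L\Phi_\xi).$$
Take $q_\xi=\chi e^{i\Phi_\xi}$, where the cutoff $\chi$ equals $1$ near $(x_b,x_c)$ and has small support. Then $\nabla q_\xi\cdot\nabla u=e^{i\Phi_\xi}v_\xi$, with $v_\xi=i\chi Z_\xi u+\nabla\chi\cdot\nabla u$. Since $|\nabla\Phi_\xi|=|\xi|$,
$$e^{-i\Phi_\xi}(L+H)e^{i\Phi_\xi}=-|\xi|^2+iD_\xi+L+H .$$

*The expansion.* By telescoping,
$$w_K=-e^{i\Phi_\xi}\sum_{j<K}|\xi|^{-2j-2}(iD_\xi+L+H)^jv_\xi$$
solves $(L+H)w=e^{i\Phi_\xi}v_\xi$ with error $O(|\xi|^{1+s-K})$ in $C^s$.

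Let $\xi\to\infty$ along a ray with $\xi_2\ne0$. Integration by parts in $x_c$ shows that $(I-\Pi)w_K$ decays faster than every power, with all derivatives. So $w_K$ approximates $\mathcal Rq_\xi$ to any prescribed order in any $C^s$ once $K$ is large. Consequently $\mathcal Rq_\xi$ decays faster than every power off the support of $\chi$, while near $x$
$$e^{-i\Phi_\xi}\mathcal Rq_\xi\sim-\sum_{n\ge1}|\xi|^{-2n}P_n(\xi).\tag{1}$$

Here terms are grouped by homogeneity. A term with $j$ factors $D_\xi$ and $j'$ factors $L+H$ has degree $-n$, where $n=j+2j'+1$, and carries the prefactor $|\xi|^{-2n+2j'}$. Thus $P_n$ is a homogeneous polynomial of degree $n$ in $\xi$.

At the complex point $\xi^*=(1,i)$ the polynomial $|\xi|^2=\xi_1^2+\xi_2^2$ vanishes, so only $j'=0$ survives:
$$P_n(\xi^*)=i^n(2Z+L\zeta)^{n-1}Zu=i^n2^{n-1}Z^nu+\sum_{1\le j<n}c_{n,j}Z^ju,\tag{2}$$
with smooth scalar functions $c_{n,j}$.

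*Part (a).* Choose the support of $\chi$ to avoid the points of $\mathcal D'$. Then $\mathcal D\mathcal Rq_\xi$ decays faster than every power. By (1), its part of degree $p-n$ is $-|\xi|^{-2n}$ times a polynomial of the form
$$i^p\sum_{|\beta|=p}(d\Phi_\xi(x))^\beta\,\alpha_\beta\cdot P_n(\xi)(x)+|\xi|^2(\text{polynomial}).$$
This polynomial vanishes for real $\xi$ with $\xi_2\ne0$, hence identically. Evaluate it at $\xi^*$, and use (2) and induction on $n$.

*Part (b).* Put $\xi=t\omega$ with $|\omega|=1$. For all but finitely many $\omega$, we have $\omega_2\neq0$ and the linear part $\theta(z)$ of $[\Phi_\omega]$ is nonzero. Fix such an $\omega$. By finite rank, all coefficients of $[\alpha\cdot\mathcal Rq_{t\omega}]$ are $O(t^K)$ for a single $K$. By (1), their expansions in $t$ are the coefficients of
$$-e^{it[\Phi_\omega]}\,\Sigma,\qquad \Sigma=\sum_{n\ge1}t^{-n}[\alpha\cdot P_n(\omega)].$$

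Suppose $\Sigma\ne0$. Give $z^\beta t^j$ the weight $|\beta|-j$. The lowest-weight part of $\Sigma$ is $t^{-\nu}\pi(tz)$ for some $\nu$ and some nonzero polynomial $\pi$. The lowest-weight part of the product is then $-t^{-\nu}e^{i\theta(tz)}\pi(tz)$. Since $e^{i\theta}\pi$ is not a polynomial, arbitrarily high powers of $t$ occur, a contradiction.

Hence $[\alpha\cdot P_n(\xi)]=0$ on an open set of real $\xi$, and therefore at $\xi^*$. Now use (2), the homomorphism property and induction on $n$. ∎

## C Expansion of the Leading Modes

In Appendices C–E we assume (A1) and (A2). Let $u_0$ list the $m$ leading nonconstant modes at $\kappa=0$. They are products $\prod_{a\in A}e_{a,n_a}$, indexed by $n=(n_a)$. Let $u_\kappa$ be the spectral projection of $u_0$ onto modes $1,\dots,m$ of $L_\kappa$. Then
$$L_\kappa u_\kappa=-H_\kappa u_\kappa,$$
with $H_0$ diagonal. The maps $u_\kappa$ and $\phi_\kappa$ differ by a matrix that is bounded with bounded inverse. Write $u^{(k)}$ and $H^{(k)}$ for the Taylor coefficients in $\kappa$.

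For masked $c$, let $\Pi_c$ subtract the average over $x_c$. On its range $-L_0\ge\lambda_{c,1}>\lambda_m(0)$, so $L_0+H_0$ is invertible there. Put
$$U_c=\Pi_cu^{(\rho(c))}\quad(c\notin A),\qquad U_a=u_0\quad(a\in A).$$
Write $b\to c$, and call $b$ a *parent* of $c$, if $bc$ is an edge and $\rho(c)=\rho(b)+1$. Then $R(c)=\bigcup_{b\to c}R(b)$.

A bar denotes the coordinates indexed by single-component modes. For $R\subseteq A$ let $F_R=\bigoplus_{a\in R}\mathbb R^{K_a}$, so that barred vectors lie in $F_A$. Define $\iota_x:F_A\to\mathbb R^m$ by
$$(\iota_xv)_n=\sum_{a:\,n_a\ge1}v_{a,n_a}\prod_{a'\in A\setminus\{a\}}e_{a',n_{a'}}(x_{a'}).$$
By the product rule, the differential of $u_0$ in $x_a$ is $\iota_x\,de_a$.

**Lemma C.1 (First appearance).**

*(i) $u^{(k)}$ depends only on $x_{B_k}$.*

*(ii) For $k\ge1$ and $c\in N_k$, the function $U_c$ depends only on $x_{B_{k-1}}$ and $x_c$, and*
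$$U_c=\sum_{b\to c}(L_0+H_0)^{-1}\Pi_c(\nabla W_{bc}\cdot\nabla U_b).\tag{3}$$
*The difference $u^{(k)}-\sum_{c\in N_k}U_c$ depends only on $x_{B_{k-1}}$.*

*(iii) For masked $c$, we have $\bar U_c(x)\in F_{R(c)}$ and $U_c(x)=\iota_x\bar U_c(x)$.*

*Proof.* The coefficient of $\kappa^k$ in the eigenvalue equation is
$$(L_0+H_0)u^{(k)}=\nabla W\cdot\nabla u^{(k-1)}-\sum_{j=1}^kH^{(j)}u^{(k-j)}.$$
We use induction on $k$. The right side depends only on $x_{B_k}$. Applying $\Pi_c$ for each $c\notin B_k$ gives (i).

For $c\in N_k$, only the edges $b\to c$ survive $\Pi_c$, and $\nabla_bu^{(k-1)}=\nabla_bU_b$. This gives (3). The resolvent commutes with averaging over any component, so it introduces no new variables. The difference in (ii) is annihilated by every $\Pi_c$ with $c\in N_k$, which completes (ii).

For (iii), we claim that $U_c=\iota_xv$, where $v$ takes values in $F_{R(c)}$ and each $v_{a,j}$ is independent of $x_{A\setminus\{a\}}$. The source terms in (3) have this form, by the product rule if $k=1$ and by induction if $k>1$. The projection $\Pi_c$ preserves the form. So does the resolvent, because the factors $e_{a',n_{a'}}$ are eigenfunctions: it acts on $v_{a,j}$ as $(L_0+\lambda_{a,j})^{-1}$. Taking barred coordinates gives $v=\bar U_c$. ∎

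Part (iii) is the reason product modes add no capacity.

## D Proof of Theorem 4.3

Fix $x$. For $a\in A$ put $\gamma_a=e_a$. For masked $c$, let $\gamma_c:M_c\to F_{R(c)}$ be $\bar U_c$ with all other variables frozen at $x$. Let $\gamma_b'$ be the differential at $x_b$, and put
$$\mathcal T_k=\sum_{b\in B_k}\operatorname{ran}\gamma_b',\qquad\mathcal T_{-1}=0.$$
Call $b$ *full* if the derivatives of $\gamma_b$ of positive order at $x_b$ span $F_{R(b)}$. Retained components are full by (F2).

By (3), the interactions inside $B_{k-1}$ determine $U_b$ for $b\in B_{k-1}$. Given those interactions, the maps $\gamma_c$ with $c\in N_k$ are linear functions of the disjoint families $(W_{bc})_{b\to c}$.

**Lemma D.1 (Relay).** *If all parents of $c$ are full, then $(W_{bc})_{b\to c}\mapsto\gamma_c$ realizes any prescribed $F_{R(c)}$-valued finite jets at finitely many points of $M_c$.*

*Proof.* If not, its range is annihilated by a nonzero sum of differential functionals at distinct points of $M_c$, with coefficients in $F_{R(c)}$. Take a nonzero summand, of order $p$, at a point $y$. Choose a unit covector at which its principal symbol takes a value $\alpha\ne0$. Choose a parent $b$ such that $\alpha$ has nonzero projection on $F_{R(b)}$.

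Apply Lemma B.1(a) with $u=\bar U_b$, at the point $x$ with $x_c$ replaced by $y$. Take $d\varphi_c(y)$ to be the chosen covector, so that the symbol at $d\zeta$ is $i^p\alpha$. Since $\bar U_b$ does not depend on $x_c$, we obtain
$$(\nabla\varphi_b\cdot\nabla)^n(\alpha\cdot\gamma_b)(x_b)=0\qquad(n\ge1).$$
Integral curves of $\nabla\varphi_b$ are geodesics, and the initial direction is arbitrary. So $\alpha\cdot\gamma_b$ is constant to infinite order at $x_b$. This contradicts the fullness of $b$. ∎

**Lemma D.2 (General position).** *Assume $(\mathrm{Hall}_\ell)$. For fixed $x$, almost surely:*

*(G1) The map $(w_b)\mapsto\sum_{b\in B_\ell}\gamma_b'w_b$ is injective.*

*(G2) For $0\le k\le\ell$ and every $y_{N_k}\ne x_{N_k}$,*
$$\sum_{c\in N_k}\big(\gamma_c(y_c)-\gamma_c(x_c)\big)\notin\mathcal T_{k-1}.$$

*Proof.* Expose the interactions level by level. If the parents of $c$ are full, Lemma D.1 and (F4) give every finite jet of $\gamma_c$ at $x_c$ a conditional density. Hence $c$ is almost surely full. By induction all components are full, and the maps $\gamma_c':T_{x_c}M_c\to F_{R(c)}$ for masked $c$ have a joint density.

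For $\ell=0$ both claims follow from (A2). Otherwise fix $c_0\in B_\ell\setminus A$. We claim that almost surely
$$\text{(G1) holds}\quad\text{and}\quad F_{R(c_0)}\not\subseteq\mathcal T_\ell.\tag{4}$$
This is the nonvanishing of some minor, so it suffices to exhibit one choice of the $\gamma_c'$ satisfying it.

For each $a\in A$, choose $K_a-d_a$ *spare vectors* spanning a complement of $\operatorname{ran}\gamma_a'$ in $\mathbb R^{K_a}$. Let each $c\in B_\ell\setminus A$ make $d_c$ requests for a spare vector from $R(c)$, and let $c_0$ make one more. By $(\mathrm{Hall}_\ell)$, every set of requests has at least as many eligible vectors as members. Hall's theorem (1935) assigns distinct vectors to all requests. Use them as the columns of the $\gamma_c'$, leaving the extra one unused. This proves (4).

For $k=0$, (G2) is again (A2). For $k\ge1$, fix the nonempty set $S\subseteq N_k$ on which $y$ differs from $x$. By (4) with $c_0\in S$,
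$$\dim\big((F_{R(S)}+\mathcal T_{k-1})/\mathcal T_{k-1}\big)\ge d(S)+1 .$$
Condition on the interactions inside $B_{k-1}$, and consider the sum in (G2) modulo $\mathcal T_{k-1}$. By Lemma D.1, its differential in the remaining interactions is onto this quotient. The parameter $y_S$ ranges over $\prod_{c\in S}(M_c\setminus\{x_c\})$, of dimension $d(S)$. By Lemma A.1 there is almost surely no zero. ∎

*Proof of Theorem 4.3.* Put $\tilde u_\kappa=\sum_{k\le\ell}\kappa^ku^{(k)}$, and let $\tilde\phi_\kappa$ be its image under the matrix taking $u_\kappa$ to $\phi_\kappa$. Lemma C.1(i) gives the approximation and the upper bound.

By Fubini's theorem, almost surely (G1) and (G2) hold at almost every $x$. Fix such an $x$. If the lower bound fails, there is a sequence $\kappa\to0$, $y\ne x$, along which
$$|\tilde u_\kappa(y)-\tilde u_\kappa(x)|=o(\delta),\qquad\delta=\delta_\kappa(x,y).$$
Pass to a subsequence with $y\to y^0$. Let $k$ be the first level at which $y^0$ differs from $x$, with $k=\ell+1$ if there is none. Along a further subsequence the limits
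$$w_b=\lim\frac{\kappa^{\rho(b)}\exp_{x_b}^{-1}(y_b)}{\delta}\quad(b\in B_{k-1}),\qquad t=\lim\frac{\kappa^k}{\delta}$$
exist and are finite. For $k=\ell+1$ we instead set $t=0$.

Move from $x$ to $y$ in three stages, using Lemma C.1 in barred coordinates.

1. Move the components in $B_{k-1}$. They stay near $x$, where the differential in $x_b$ is $\kappa^{\rho(b)}(\gamma_b'+o(1))$.
2. Move those in $N_k$. This adds $\kappa^k\big(\sum_{c\in N_k}(\gamma_c(y_c^0)-\gamma_c(x_c))+o(1)\big)$.
3. Move the rest. This adds $O(\kappa^{k+1})=o(\delta)$.

The last two stages are absent when $k=\ell+1$. Dividing by $\delta$ gives
$$\sum_{b\in B_{k-1}}\gamma_b'w_b+t\sum_{c\in N_k}\big(\gamma_c(y_c^0)-\gamma_c(x_c)\big)=0 .$$
By (G2), $t=0$. The definition of $\delta$ then forces $\max_b|w_b|=1$, contradicting (G1). ∎

## E Proof of Theorem 4.2

Write $B=B_\ell$, and let $r_B$ be the kernel of the uncoupled subsystem on $M_B$. Norms are in $L^2(\mu_0\otimes\mu_0)$. The function $r_B$ is the conditional expectation of $r_0$ given $(x_B,x_B')$, and $\|r_B\|^2=\prod_{b\in B}s_b$.

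**Part (1).** Only critics with $J_\kappa(g)\ge0$ matter, and for these $\|\hat g\|$ is uniformly bounded. By (F1), replacing $\mu_\kappa,r_\kappa$ with $\mu_0,r_0$ changes $J_\kappa(g)$ by $o(1)$. By Theorem 4.3, $\hat g$ is uniformly within $O(\Lambda\kappa^{\ell+1})=o(1)$ of a function of $(x_B,x_B')$. Hence, uniformly over these critics,
$$J_\kappa(g)=\|r_B\|^2-\|\hat g-r_B\|^2+o(1).\tag{5}$$

**Part (2).** Given $\eta>0$, choose $\Omega\subseteq M_B$ of measure at least $1-\eta$ on which Theorem 4.3 holds with a single $\varepsilon$. On $\Omega$, the map $\tilde\phi_\kappa$ has an inverse with Lipschitz constant $O(\kappa^{-\ell})$. Define
$$g(\tilde\phi_\kappa(x),\tilde\phi_\kappa(x'))=r_B(x,x')\qquad(x,x'\in\Omega).$$
Extend $g$ to $\mathbb R^{2m}$ with the same Lipschitz constant, and truncate it to $[0,\max r_B]$. Its constant is $O(\kappa^{-\ell})$, which is eventually below $\Lambda$.

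We have $\hat g=r_B+O(\kappa)$ whenever $x_B,x_B'\in\Omega$. So $\limsup\|\hat g-r_B\|^2\le2\eta\max r_B^2$. Apply (5), which also holds for uniformly bounded critics, and let $\eta\to0$.

Replacing the kernel by the regression function $Tf$ in these two arguments gives the prediction statement after Theorem 4.2.

**Part (3).** Let $C$ violate $(\mathrm{Hall}_\ell)$, and put $R=R(C)$ and $S=C\cap N_\ell$. Since $(\mathrm{Hall}_{\ell-1})$ holds, $S$ is nonempty. By Lemma D.2 and continuity, almost surely (G1) for $B_{\ell-1}$ holds on a small open set $O\subseteq M_{B_{\ell-1}}$.

*Twins at leading order.* For $z\in O$, the ranges of the $\gamma_b'$ with $b\in R\cup(C\setminus S)$ span a subspace of $F_R$. It varies smoothly with $z$ and has codimension
$$\sum_{a\in R}(K_a-d_a)-d(C\setminus S)\le d(S).$$
Apply Lemma A.2 on $O\times M_S$ to $\sum_{c\in S}\bar U_c(z,y_c)$ modulo this subspace. It gives a map $h=h(z,y)\ne y$ and smooth tangent vectors $w_b=w_b(z,y)$ with
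$$\sum_{c\in S}\big(\bar U_c(z,h_c)-\bar U_c(z,y_c)\big)+\sum_{b\in B_{\ell-1}}\gamma_b'w_b=0.\tag{6}$$

*Twins for the modes.* On the corresponding open subset of $M$, define $\Theta_\kappa$ as follows. Replace $y=x_S$ by $h(z,y)$. Replace each $z_b$, $b\in B_{\ell-1}$, by $\exp_{z_b}(\kappa^{\ell-\rho(b)}w_b)$. Leave the other components unchanged.

By Lemma C.1, the difference $u_\kappa(\Theta_\kappa x)-u_\kappa(x)$ equals $\kappa^\ell\iota_x$ applied to the left side of (6), plus $O(\kappa^{\ell+1})$. Therefore
$$\phi_\kappa(\Theta_\kappa x)-\phi_\kappa(x)=O(\kappa^{\ell+1}).\tag{7}$$
Also $\Theta_\kappa\to\Theta_0$ locally in $C^1$, and $\Theta_0$ is a diffeomorphism onto its image. On a small ball, the $\Theta_\kappa$ are thus injective with Jacobians bounded below.

*The deficit.* If equality held in part (1), then (5) would give a sequence of critics with $\hat g\to r_B$ in $L^2$. By change of variables, $\hat g(\Theta_\kappa x,x')\to r_B(\Theta_0x,x')$ in $L^2$ on the ball times $M$. By (7), $\hat g(\Theta_\kappa x,x')-\hat g(x,x')\to0$ uniformly there. So $r_B(\Theta_0x,\cdot)=r_B(x,\cdot)$ on the ball. Since $\Theta_0$ changes $x_S$, this contradicts (F3). ∎

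## F Proof of Theorem 4.4

Every map in the theorem is built from modes $1,\dots,N$ for some $N$ with $\lambda_N<\lambda_{N+1}$. By (F1), it suffices to work on one of countably many open sets of interactions, on which these modes have a smoothly varying basis $u$ with $Lu=-Hu$.

Let $\Pi$ remove modes $0,\dots,N$. Differentiating the eigenvalue equation in the direction of an edge interaction $q$, and applying $\Pi$, gives
$$\partial_qu=\kappa\,\mathcal Rq+v_q.\tag{8}$$
The entries of $v_q$ lie in the span of $1$ and $u$. Thus $q\mapsto v_q$ has rank at most $N(N+1)$.

**No combination is flat along a probe.** Fix $x$ and an edge $bc$. We claim that there is a probe on $bc$ at $x$, with field $Z_1$, such that almost surely
$$\alpha\in\mathbb R^N,\quad Z_1^n(\alpha\cdot u)(x)=0\ \text{ for all }n\ge1\quad\Longrightarrow\quad\alpha=0.\tag{9}$$

At each component, choose a basis of unit tangent vectors with no two orthogonal. List the edges, starting with $bc$, so that each later edge meets an earlier one. On each edge in turn, list probes with gradients $(v,\pm v')$ at $x$, where $v$ and $v'$ run over the two bases. The resulting fields $Z_1,\dots,Z_K$ span $T_xM\otimes\mathbb C$. Each probe after the first satisfies the hypothesis of Lemma B.1(b) relative to its predecessors.

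Let $[\cdot]_k$ be the series formed with $Z_1,\dots,Z_k$. Apply Lemma A.1, with parameter $\alpha$, to the real and imaginary parts of the nonconstant coefficients of $[\alpha\cdot u]_k$. Almost surely, whenever this series is constant, the map $q\mapsto[\alpha\cdot\partial_qu]_k$ has finite rank. By (8), so does $q\mapsto[\alpha\cdot\mathcal Rq]_k$ on the edge of the next probe. Lemma B.1(b) then shows that $[\alpha\cdot u]_{k+1}$ is constant.

The hypothesis of (9) says that $[\alpha\cdot u]_1$ is constant. By induction, so is $[\alpha\cdot u]_K$. Since the fields span the complexified tangent space, $\alpha\cdot u$ can have no lowest nonconstant Taylor term at $x$. By (F2) it is constant, and so $\alpha=0$.

**Double points are null.** It suffices to treat $\phi=Qu$, where $Q$ is a $(d+1)\times N$ matrix of full row rank. Fix an integer $p>N(N+d+2)$, an edge $bc$, and disjoint sets $O,O'$ from a countable open base of $M_b$. Fix also points $x^1,\dots,x^p$ whose $b$-coordinates are distinct and lie in $O$. Consider the equations
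$$Q\big(u(x^j)-u(y^j)\big)=0,\qquad y^j_b\in O',\qquad j=1,\dots,p.\tag{10}$$
The unknowns $(Q,y^1,\dots,y^p)$ range over a manifold of dimension $(d+1)N+pd$.

Almost surely (9) holds at every $x^j$. Then, for all values of the unknowns, the map
$$q\mapsto\big(Q(\mathcal Rq(x^j)-\mathcal Rq(y^j))\big)_{j\le p}$$
is onto $\mathbb R^{p(d+1)}$. Indeed, suppose $(\alpha_j)$ annihilates its range. The $b$-coordinate of $x^j$ differs from that of every other point involved. Lemma B.1(a), with a functional of order zero, and (9) give $Q^\top\alpha_j=0$. Hence $\alpha_j=0$.

By (8), the differential of (10) in $W$ has rank at least
$$p(d+1)-N(N+1)>(d+1)N+pd .$$
By Lemma A.1, almost surely (10) has no solution. By Fubini's theorem, almost surely it has none for almost every tuple $(x^j)$, simultaneously for all choices of $b,O,O'$.

Now suppose that, for some $Q$, the points $x$ admitting $y\ne x$ with $\phi(y)=\phi(x)$ have positive measure. Then for some $b,O,O'$, the set $E$ of such points with $x_b\in O$ and $y_b\in O'$ has positive measure. Every tuple in $E^p$ gives a solution of (10), a contradiction.

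Thus $\phi^{-1}(\phi(x))=\{x\}$ on a Borel set of full measure. An injective Borel map has a Borel inverse on its image, so $\phi$ generates the whole $\sigma$-algebra modulo null sets. Hence $\|T_\phi\|_{\rm HS}=\|T\|_{\rm HS}$.

**Fewer coordinates fail.** Let $\phi:M\to\mathbb R^m$ be smooth with $m\le d$. Lemma A.2, with $O$ a point, gives a diffeomorphism $h$ between open sets with $h(x)\ne x$ and $\phi\circ h=\phi$.

The value $\|T_\phi\|^2_{\rm HS}$ is the squared norm of the orthogonal projection of $r_\kappa$ onto the functions of $(\phi(x),\phi(x'))$. If it equaled $\|T\|_{\rm HS}^2$, the kernel $r_\kappa$ would be such a function almost everywhere. Then $r_\kappa(h(x),\cdot)=r_\kappa(x,\cdot)$, contradicting (F3). ∎
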